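# THE NEAREST SOLUTION OF A NON DIFFERENTIABLE CONE INCLUSION: SHARP ASYMPTOTIC ERRORS FOR NEWTON-SECANT-TYPE AND OPTIMAL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each step of the Newton-Secant-type method for $f(x)+f_1(x)\in C$ is as short as possible. We ask how close its limit is to the solution nearest to the starting point, and how close any method can get. The unknown lies in a Hilbert space, $C$ is a closed convex cone, a nearest solution exists within distance $d$, and Robinson's condition holds uniformly on the ball of radius $3d$. Let $l$ and $\theta$ be the Lipschitz constants of $f'$ and $f_1$, multiplied by Robinson's constant. Set $\kappa=ld$, $s_0=1$ and $s_{k+1}=(2\theta s_k+\kappa s_k^2)^{1/2}$. For fixed $k$ and $\theta,\kappa\to0$, we prove that the least error which $k$ evaluations can guarantee in all dimensions is $(1+o(1))s_kd$. It is attained by projecting the starting point, rather than the current iterate, at each step. The limit of the usual method based on $f'$ has worst-case error $(1+o(1))s_1d$, and we also find the corresponding constants for divided differences. For differentiable inequalities the optimal order is thus $d^{1+k/2}$, whereas equations admit the order $d^{1+k}$.

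2020 Mathematics Subject Classification: 49J53, 65K10, 65J15, 65Y20.

Keywords: Generalized equation; Closed convex cone; Normed convex process; Nearest solution; Majorizing sequences; Optimal method.

## 1. Introduction

Consider the generalized equation

$$F(x):=f(x)+f_1(x)\in C, \tag{1.1}$$

where $f,f_1$ map an open subset of a real Hilbert space $B_1$ into a real Banach space $B_2$, and $C\subset B_2$ is a non-empty closed convex cone. The operator $f$ is Fréchet differentiable, while $f_1$ need not be.

Argyros, John and Jayaraman [2] study the Newton-Secant-type method, in which $x_{n+1}$ solves

$$\text{minimize }\{\|x-x_n\| : F(x_n)+A(x_{n-1},x_n)(x-x_n)\in C\} \tag{1.2}$$

and $A$ approximates $f'$. The choice $A(x,y)=f'(y)$ gives the method of Piétrus [13], and that of Robinson [16] if also $f_1=0$. Divided differences of $f_1$ are used in [14].

The solutions of (1.1) are usually not isolated, so the least-norm rule selects one of them, say $x_*$. The semi-local theorems in [2, 8, 13, 14, 16] estimate $\|x_*-x_n\|$. They do not compare $x_*$ with the point that the rule suggests, namely a solution $p$ nearest to $x_0$. We ask: *how large can $\|x_*-p\|$ be, and how well can $p$ be located from the same kind of data?*

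We answer both questions under the regularity and Lipschitz conditions of Section 4, for small $\theta$ and $\kappa$. In the notation of the abstract, the answers are as follows.

- Let $\delta=(2\theta+2\alpha+\kappa)^{1/2}\le1/20$, where $\alpha$ measures the error of the first operator $A(x_{-1},x_0)$. For each of four standard choices of $A$, the worst value of $\|x_*-p\|$ lies between $(1-3\delta)\delta d$ and $(1+3\delta)\delta d$.
- Let $E_k$ be the least error that $k$ rounds of evaluations can guarantee in all finite dimensions (Definition 2.3). Put $\tau_j=s_j/s_{j-1}$. If $\tau_k\le1/20$, then

$$d\,s_k\prod_{j=1}^k(1-4\tau_j)\ \le\ E_k\ \le\ d\,s_k\prod_{j=1}^k(1+2\tau_j). \tag{1.3}$$

The lower bound holds for finite systems of inequalities. It allows line searches, divided differences and randomization. For deterministic methods that evaluate one point at a time, the order $s_kd$ cannot be improved even in the plane.

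For smooth equations the solution set is a manifold, and the limits of Gauss-Newton and projection iterations are studied in [3, 5]. For convex sets, the square-root dependence of a projection on the set is classical [6, 12], as is its analogue for nonlinear programs [4]. An upper bound of order $d^{3/2}$ for Newton's method is what that theory suggests, and Lemma 4.3 adapts its device of adding two variational inequalities.

The iteration attaining (1.3) is also known in the smooth case. For one equation it is the Hasofer-Lind-Rackwitz-Fiessler method [9, 15]. For inequalities it is sequential quadratic programming with the identity as Hessian. Anitescu [1] proved linear convergence of a line-search version for degenerate programs. The idea of hiding one direction per round comes from Nemirovski and Yudin [10, 11]. To our knowledge, the sharp constants for (1.2), the lower bounds, and the resulting optimality are new.

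## 2. Mathematical Background

Open and closed balls are denoted by $U(x,r)$ and $U[x,r]$, and $t_+=\max\{t,0\}$. The following notion is taken from the theory of normed convex processes [17].

**Definition 2.1.** For $T\in\mathcal L(B_1,B_2)$, let $P_T(x)=Tx-C$ and

$$\|P_T^{-1}\|=\sup_{\|w\|\le1}\ \inf\{\|x\| : Tx\in w+C\},\qquad \inf\emptyset=+\infty .$$

*Robinson's condition* is that this number be finite.

**Lemma 2.2.** *Suppose $\|P_T^{-1}\|\le b$ and $w\in B_2$. Then $K=\{z: w+Tz\in C\}$ is non-empty, closed and convex, and*

$$\operatorname{dist}(x,K)\le b\operatorname{dist}(w+Tx,C)\quad\text{for each }x\in B_1 .$$

**Proof.** Let $c\in C$. There are vectors $u$ with $w+Tx-c+Tu\in C$, and the infimum of their norms is at most $b\|w+Tx-c\|$. Each satisfies $x+u\in K$, since $C+C\subset C$. Take the infimum over $c$. Closedness and convexity are clear. ∎

By a *system of inequalities* we mean (1.1) with $B_1$ Euclidean, $B_2=\mathbb R^m$ with the maximum norm, and $C$ the non-positive orthant. In that case

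$$\|P_T^{-1}\|\le1\quad\text{if all components of }Tu\text{ are at most }-1\text{ for some unit vector }u. \tag{2.1}$$

**Definition 2.3.** A *$k$-round method* acts on finite-dimensional problems with $B_1=\mathbb R^n$. It knows the spaces, $C$, $x_0$, the domain $\Omega$ and the constants $b,d,l,\theta$ of Section 4. In each round it chooses at most $M$ points of $\Omega$, using all earlier answers. The number $M$ is arbitrary but independent of the dimensions. The method is then told $f$, $f'$ and $f_1$ at every point of $\Omega$ in the smallest coordinate box containing $x_0$ and all points chosen so far. After $k$ rounds it returns a point $\hat x\in\Omega$.

We denote by $E_k$ the infimum, over deterministic $k$-round methods, of the supremum of $\|\hat x-p\|$ over all finite-dimensional problems and points $p$ satisfying $(H_1)$-$(H_3)$ below.

The box contains all segments between chosen points. Thus line searches on these segments and mean-value divided differences are free of charge.

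## 3. Algorithm

We compare two algorithms. The first is that of [2], with its stopping test removed.

**Algorithm I: Newton-Secant-type-Cone** $(f,f_1,C,x_{-1},x_0)$.

Step 1. For $n=0,1,2,\ldots$, let $x_{n+1}$ solve (1.2).

Step 2. Return $x_*=\lim x_n$.

**Algorithm II: Anchored-Cone** $(f,f_1,C,x_0,k)$.

Step 1. Set $y_0=x_0$.

Step 2. For $n=0,\ldots,k-1$, let $y_{n+1}$ solve

$$\text{minimize }\{\|x-x_0\| : F(y_n)+f'(y_n)(x-y_n)\in C\}.$$

Step 3. Return $y_k$.

**Remark 3.1.** Under Robinson's condition, each subproblem has exactly one solution, by Lemma 2.2 and the projection theorem. Algorithm II is a $k$-round method which uses only the data at one point per round.

## 4. Convergence

Let $b,d>0$, $l,\theta\ge0$ and $\Omega=U(x_0,3d)$. Let $f,f_1$ be defined on $\Omega$, and let $S$ be the set of solutions of (1.1) in $\Omega$.

Assume:

$(H_1)$ $\|P_{f'(x)}^{-1}\|\le b$ for each $x\in\Omega$.

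$(H_2)$ For each $x,y\in\Omega$,

$$b\|f'(x)-f'(y)\|\le l\|x-y\|,\qquad b\|f_1(x)-f_1(y)\|\le\theta\|x-y\|.$$

$(H_3)$ There is $p\in S$ with $\|p-x_0\|=\operatorname{dist}(x_0,S)\le d$.

The upper bounds below hold for every such $p$. For Algorithm I we also assume:

$(H_4)$ For each $x,y\in\Omega$,

$$\|P_{A(x,y)}^{-1}\|\le b,\qquad b\|A(x,y)-f'(y)\|\le\theta+l\|x-y\|.$$

Given $x_{-1}\in\Omega$, put $h=\|x_0-x_{-1}\|$, and let $\alpha$ be an upper bound for $b\|A(x_{-1},x_0)-f'(x_0)\|$. The four *standard choices* are:

| $A(x,y)$ | $\alpha$ |
|---|---|
| $f'(y)$ | $0$ |
| $[x,y;f]$ | $lh/2$ |
| $f'(y)+[x,y;f_1]$ | $\theta$ |
| $[x,y;f]+[x,y;f_1]$ | $\theta+lh/2$ |

Here $[x,y;f]=\int_0^1f'(x+t(y-x))\,dt$, and $[x,y;f_1]$ is any linear operator of norm at most $\theta/b$ that maps $y-x$ to $f_1(y)-f_1(x)$. For these choices, the second inequality in $(H_4)$ follows from $(H_2)$.

Set $\kappa=ld$, and suppose throughout that $0<2\theta+\kappa\le1/400$. Define the scalar sequences

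$$s_0=1,\qquad s_{k+1}=\sqrt{2\theta s_k+\kappa s_k^2},\qquad \tau_{k+1}=\frac{s_{k+1}}{s_k}=\sqrt{\kappa+\frac{2\theta}{s_k}}. \tag{4.1}$$

The recursion is monotone and $s_1<s_0$, so $\{s_k\}$ decreases. Hence $\tau_k\le\tau_{k+1}\le\sqrt{\tau_k}$. In particular, $\tau_k\to0$ for fixed $k$ as $\theta,\kappa\to0$.

In all proofs we replace $F$ by $(b/d)F(x_0+dx)$. Thus we may take

$$x_0=0,\qquad d=b=1,\qquad l=\kappa .$$

Put $\rho(x)=\operatorname{dist}(F(x),C)$, $v(t)=\theta t+\kappa t^2/2$ and $\varepsilon=2\theta+9\kappa\le9/400$. By $(H_2)$, for $y,z\in\Omega$ and $T\in\mathcal L(B_1,B_2)$,

$$\|F(z)-F(y)-T(z-y)\|\le v(\|z-y\|)+\|T-f'(y)\|\,\|z-y\|. \tag{4.2}$$

The next three lemmas use this normalization and assume $(H_1)$-$(H_3)$. The first is the usual convergence argument.

**Lemma 4.1.** *Let $z_{-1},z_0\in\Omega$ and $\|z_0\|+2\rho(z_0)<3$. Under $(H_4)$, the method (1.2) started from $z_{-1},z_0$ converges to some $z_*\in S$, and*

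$$\|z_*-z_0\|\le\frac{\rho(z_0)}{1-\varepsilon}.$$

*In particular, the choice $A(x,y)=f'(y)$ gives $\operatorname{dist}(z_0,S)\le\rho(z_0)/(1-\varepsilon)$.*

**Proof.** Lemma 2.2 gives $\|z_{n+1}-z_n\|\le\rho(z_n)$. Distances in $\Omega$ are less than $6$. So, while the iterates lie in $\Omega$, (4.2) and $(H_4)$ give $\rho(z_{n+1})\le\varepsilon\|z_{n+1}-z_n\|$. By induction, $\|z_{n+1}-z_n\|\le\rho(z_n)\le\varepsilon^n\rho(z_0)$, and the iterates remain in $U[z_0,\rho(z_0)/(1-\varepsilon)]\subset\Omega$. They converge, and $\rho$ vanishes at the limit. ∎

The second lemma replaces a multiplier rule at $p$.

**Lemma 4.2.** *For each $z\in B_1$,*

$$(1-\varepsilon)\langle p,p-z\rangle\le\operatorname{dist}\big(F(p)+f'(p)(z-p),C\big)+\theta\|z-p\|.$$

**Proof.** We may assume $p\ne0$. Denote the distance on the right by $D$, and put $z_t=p+t(z-p)$ for small $t>0$. Since $F(p)\in C$ and the distance to $C$ is convex, (4.2) gives $\rho(z_t)\le tD+v(t\|z-p\|)$. By $(H_3)$ and Lemma 4.1,

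$$\|p\|-\|z_t\|\le\operatorname{dist}(z_t,S)\le\frac{tD+v(t\|z-p\|)}{1-\varepsilon}.$$

Divide by $t$, let $t\to0$, and use $\|p\|\le1$. ∎

**Lemma 4.3.** *Let $0<e\le1$, $\|y-p\|\le e$, $\|P_T^{-1}\|\le1$ and $\|T-f'(y)\|\le\alpha$. Suppose that*

$$\tau:=\sqrt{\kappa+2(\theta+\alpha)/e}\le\tfrac1{20}.$$

*Then the element $z$ of least norm in $K=\{x:F(y)+T(x-y)\in C\}$ satisfies*

$$\|z-p\|\le(1+2\tau)\tau e,\qquad \rho(z)\le\tfrac35\tau^2e^2 .$$

**Proof.** Put $w(t)=v(t)+\alpha t$ and $W=w(e)=\tau^2e^2/2$. By (4.2) and Lemma 2.2, $\operatorname{dist}(p,K)\le W$. Hence $\|z\|\le1+\tau^2/2$ and $z\in\Omega$. Since $\langle z,z-z'\rangle\le0$ for each $z'\in K$,

$$\langle z,z-p\rangle\le\|z\|\operatorname{dist}(p,K)\le(1+\tau^2/2)W. \tag{4.3}$$

Write $\|z-p\|=\xi e$. As $z\in K$ and $\|z-y\|\le(1+\xi)e$, (4.2) yields

$$\rho(z)\le w((1+\xi)e)\le(1+\xi)^2W. \tag{4.4}$$

The distance in Lemma 4.2 is at most $\rho(z)+v(\xi e)$. Moreover, $2\theta\le\tau^2e$ and $\kappa\le\tau^2$, so $v(\xi e)+\theta\xi e\le(2\xi+\xi^2)W$. Therefore

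$$(1-\varepsilon)\langle p,p-z\rangle\le\big((1+\xi)^2+2\xi+\xi^2\big)W. \tag{4.5}$$

The inner products in (4.3) and (4.5) add up to $\xi^2e^2$. Since $\varepsilon\le9\tau^2$, we obtain

$$\xi^2\le\frac{\tau^2(1+\xi)^2}{1-9\tau^2}.$$

Now $\sqrt{1-9\tau^2}\ge1-\tau/2$, so $\xi\le\tau/(1-3\tau/2)\le(1+2\tau)\tau$. Substitution in (4.4) gives the bound on $\rho(z)$. ∎

We can now estimate the errors of both algorithms.

**Theorem 4.4.** *Assume $(H_1)$-$(H_4)$ and $\delta:=\sqrt{2\theta+2\alpha+\kappa}\le1/20$. Then Algorithm I is well defined and converges to some $x_*\in S$. Moreover,*

$$\|x_*-x_1\|\le\delta^2d,\qquad\|x_*-p\|\le(1+3\delta)\,\delta d .$$

**Proof.** Apply Lemma 4.3 with $y=0$, $e=1$ and $T=A(x_{-1},x_0)$. It gives $\|x_1-p\|\le(1+2\delta)\delta$ and $\rho(x_1)\le\frac35\delta^2$. Then apply Lemma 4.1 to the pair $x_0,x_1$. ∎

**Theorem 4.5.** *Assume $(H_1)$-$(H_3)$, $k\ge1$ and $\tau_k\le1/20$. Then Algorithm II is well defined, and*

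$$\|y_k-p\|\le e_kd,\qquad\text{where }\ e_k=s_k\prod_{j=1}^k(1+2\tau_j).$$

*Moreover, the method (1.2) with $A(x,y)=f'(y)$, started from $y_k$, converges to a solution within distance $e_k^2d$ of $y_k$.*

**Proof.** We have $e_0=1$ and $e_{j+1}=(1+2\tau_{j+1})\tau_{j+1}e_j<e_j$ for $j<k$. Suppose $\|y_j-p\|\le e_j$, which holds for $j=0$. Apply Lemma 4.3 with $y=y_j$, $e=e_j$, $T=f'(y_j)$ and $\alpha=0$. Its number $\tau$ is at most $\tau_{j+1}$, because $e_j\ge s_j$. Hence $\|y_{j+1}-p\|\le e_{j+1}$ and $\rho(y_{j+1})\le\frac35e_{j+1}^2$. Induction and Lemma 4.1 complete the proof. ∎

## 5. Sharpness

The constants $b,d,l,\theta$ are now prescribed, and we normalize them as before. Every system constructed in this section has a unique nearest solution $p$, with $\|p-x_0\|=d$.

**Theorem 5.1.** *Fix $0<h<3d$ and one of the four standard choices of $A$ and $\alpha$. If $\delta\le1/20$, there are a system of two inequalities in $\mathbb R^2$ satisfying $(H_1)$-$(H_4)$ and a point $x_{-1}$ with $\|x_0-x_{-1}\|=h$ such that*

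$$\|x_*-p\|\ge(1-3\delta)\,\delta d .$$

**Proof.** Write $x=(t,u)$. Put $g(t)=\kappa t^2/2+\theta|t|$, $\gamma=1+3\delta^2$, $a=(1-\delta)\delta$, and

$$F(t,u)=\Big(\gamma(1-t)+g(t)-g(1),\ \ \gamma(1-t)-au-g(t)+g(1)\Big).$$

Take $f_1=(\theta|t|,-\theta|t|)$ and $x_{-1}=(-h,0)$. Then $(H_2)$ holds. The entries in the first columns of $f'$ and $A$ are at most $-\gamma+3\kappa+\theta\le-1$. So (2.1) gives $(H_1)$ and $(H_4)$. In $\Omega$, the first inequality is equivalent to $t\ge1$. Since $F(1,0)=0$, we have $p=(1,0)$.

The first column of $[x_{-1},x_0;f_1]$ is $(-\theta,\theta)^T$, and the norm bound forces its second column to vanish. Thus, for each standard choice, the first subproblem replaces $g(t)$ by $-\alpha t$. Its constraints are

$$L_1:=\gamma(1-t)-\alpha t-g(1)\le0,\qquad L_2:=\gamma(1-t)-au+\alpha t+g(1)\le0 .$$

Put $\gamma'=\gamma-\alpha\in[1,1+3\delta^2]$. Since $g(1)+\alpha=\delta^2/2$, the projection of the origin on $\{L_2\le0\}$ is

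$$(t,u)=\lambda(\gamma',a),\qquad\lambda=\frac{\gamma'+\delta^2/2}{\gamma'^2+a^2}.$$

From $\gamma'\delta^2/2\le a^2\le\delta^2$ we get $1-\delta^2\le t\le1$, and hence $1-4\delta^2\le\lambda\le1$. At this point $L_2=0$, so

$$L_1=au-2\alpha t-2g(1)\le a^2-t\delta^2\le0 .$$

The point is therefore $x_1$, and $\|x_1-p\|\ge\lambda a\ge(1-2\delta)\delta$. Finally, $\|x_*-x_1\|\le\delta^2$ by Theorem 4.4. ∎

We turn to arbitrary methods. The inequalities will be indexed by the leaves of a tree, and one hidden leaf $\omega$ will determine $p$. The values of $F$ near one node on the path to $\omega$ disclose only the next node.

For a word $\sigma=(\sigma_0,\ldots,\sigma_k)$, write $\sigma|j=(\sigma_0,\ldots,\sigma_j)$. Given $\omega$, the inequalities are indexed by $(\sigma_1,\ldots,\sigma_k)$, with $\sigma_0:=\omega_0$. Let $m(\sigma)$ be the largest $j$ such that $\sigma|j=\omega|j$. We first give a planar construction, which ignores constants.

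**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$ and $\tau_k\le1/20$. Consider a deterministic method that uses only the values of $f,f',f_1$ at $k$ adaptively chosen points. Then, for some system of $2^k$ inequalities in $\mathbb R^2$ satisfying $(H_1)$-$(H_3)$,*

$$\|\hat x-p\|\ge\tfrac12c^ks_kd .$$

**Proof.** Fix a smooth function $\zeta$, supported in $U(0,1/2)$ and equal to $1$ on $U[0,1/4]$. Let $Z\ge1$ bound the norms of its first two derivatives. Set $c=(18Z)^{-1/2}$ and $r_j=c^js_j$, so that $r_{j+1}\le r_j/20$ for $j<k$.

For $\sigma\in\{-1,1\}^{k+1}$, let $p_\sigma$ be the unit vector with polar angle $\sum_{i\le k}\sigma_ir_i$. Given $\omega$, let $z_j$ be the unit vector with polar angle $\sum_{i\le j}\omega_ir_i$. Put $G_k=0$ and, for $j<k$,

$$G_j(x)=9r_{j+1}^2\,\zeta\Big(\frac{x-z_j}{r_j}\Big)=9c^2\big(\kappa r_j^2+2c^j\theta r_j\big)\,\zeta\Big(\frac{x-z_j}{r_j}\Big).$$

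Define

$$F_\sigma(x)=2(1-\langle p_\sigma,x\rangle)-G_{m(\sigma)}(x).$$

Assign the terms containing $\theta$ to $f_1$ and the rest to $f$. The choice of $c$ gives $(H_2)$. The derivative of each component of $f$ in the direction $z_0$ is at most $-2\cos(1/10)+\kappa/2\le-1$. This gives $(H_1)$.

If $m=m(\sigma)<k$, both $p_\sigma$ and $p_\omega$ lie within distance $\frac32r_{m+1}\le r_m/4$ of $z_m$. Hence

$$F_\sigma(p_\omega)=\|p_\sigma-p_\omega\|^2-9r_{m+1}^2\le0 .$$

The remaining inequality is $\langle p_\omega,x\rangle\ge1$. So $p=p_\omega=z_k$ is the unique nearest solution.

The discs $D_j=U(z_j,r_j/2)$ are nested. Given $\omega_0,\ldots,\omega_{j-1}$, the two values of $\omega_j$ produce disjoint discs $D_j$, because $2\sin r_j\ge r_j$. Outside $D_j$, the functions $G_i$ with $i\ge j$ vanish together with their derivatives, so the data depend only on $\omega|j$.

We can therefore choose $\omega_0,\ldots,\omega_{k-1}$ successively so that the $(j+1)$-th point misses $D_j$. Later choices do not alter earlier answers. Finally, choose $\omega_k$ so that $\hat x\notin D_k$. ∎

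To reach the sharp constant, we use orthogonal directions at the nodes. We also raise the constraints that follow the hidden path while lowering those that leave it.

**Theorem 5.3.** *Let $k\ge1$, $\tau_k\le1/20$ and $0<\eta\le\tau_1$. For every $k$-round method, deterministic or randomized, there is a finite system of inequalities satisfying $(H_1)$-$(H_3)$ on which, with probability at least $1-\eta$,*

$$\|\hat x-p\|\ge(1-\eta)\,d\,s_k\prod_{j=1}^k(1-4\tau_j).$$

*Consequently, (1.3) holds.*

**Proof.** *Step 1: the systems.* For $0\le j\le k$, put

$$q_j=\prod_{i=1}^j(1-4\tau_i),\qquad r_j=q_js_j,\qquad a_j=\sqrt{r_j^2-r_{j+1}^2},$$

where $r_{k+1}=0$. By (4.1), for $j<k$,

$$r_{j+1}\le\tau_{j+1}r_j,\qquad\kappa r_j^2+2q_j\theta r_j=\frac{r_{j+1}^2}{(1-4\tau_{j+1})^2}. \tag{5.1}$$

Use words in $\{1,\ldots,N\}^{k+1}$, with $N$ chosen in Step 5. Let $B_1$ have one coordinate $x[\sigma|j]$, with unit vector $u_{\sigma|j}$, for each prefix $\sigma|j$. Define the unit vectors

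$$p_\sigma=\sum_{j=0}^ka_ju_{\sigma|j}.$$

Given $\omega$, put $p=p_\omega$ and $z_j=\sum_{i\le j}a_iu_{\omega|i}$. Then $\|p-z_j\|=r_{j+1}$. Define

$$g_j(x)=\frac\kappa2\big(x[\omega|j]-\eta a_j\big)_+^2\qquad(0\le j\le k),$$

$$\tilde g_j(x)=q_j\theta\Big((1-\eta)a_j-\max\{\|x-z_j\|,\,3r_{j+1}\}\Big)_+\qquad(0\le j<k).$$

Set $\tilde g_k=0$ and $G_j=g_j+\tilde g_j$. Since $\|x-z_j\|\ge a_j-x[\omega|j]$,

$$g_j,\ g_j'\text{ and }\tilde g_j\text{ vanish wherever }x[\omega|j]\le\eta a_j. \tag{5.2}$$

Let $\epsilon_j(\sigma)=1$ if $\sigma=\omega$ or $j<m(\sigma)$, and let $\epsilon_j(\sigma)=-1$ otherwise. Put $\gamma=1+\tau_1$ and $\Lambda=\sum_jG_j(p)$. The number $\Lambda$ does not depend on $\omega$. The system is

$$F_\sigma(x)=\gamma(1-\langle p_\sigma,x\rangle)-\Lambda+\sum_{j=0}^k\epsilon_j(\sigma)G_j(x)\le0. \tag{5.3}$$

The terms $\epsilon_j\tilde g_j$ form $f_1$, and the others form $f$.

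*Step 2: $(H_1)$ and $(H_2)$ hold.* In $\Omega$, the derivative of each component of $f$ in the direction $u_{\omega|0}$ is at most

$$-\gamma a_0+3\kappa\le-(1+\tau_1)(1-\tau_1^2)+3\tau_1^2\le-1 .$$

This gives $(H_1)$. The $g_j$ depend on different coordinates, so every signed sum of them has a $\kappa$-Lipschitz gradient.

The function $\tilde g_j$ is $\theta$-Lipschitz and is locally constant outside the closed shell $3r_{j+1}\le\|x-z_j\|\le a_j$. These shells are pairwise disjoint, because

$$U[z_{j+1},a_{j+1}]\subset U(z_j,3r_{j+1})\subset U[z_j,a_j].$$

Every signed sum of the $\tilde g_j$ is thus locally, and hence globally, $\theta$-Lipschitz. This gives $(H_2)$.

*Step 3: $p$ is a solution.* Clearly $F_\omega(p)=0$. If $m=m(\sigma)<k$, then $\langle p_\sigma,p\rangle=1-r_{m+1}^2$, and

$$F_\sigma(p)=\gamma r_{m+1}^2-2\sum_{j\ge m}G_j(p)\le\gamma r_{m+1}^2-2G_m(p).$$

Write $\tau=\tau_{m+1}\ge\tau_1\ge\eta$. By (5.1), $(1-\eta)a_m\ge(1-2\tau)r_m$. Hence

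$$\begin{aligned}2G_m(p)&=\kappa(1-\eta)^2a_m^2+2q_m\theta\big((1-\eta)a_m-3r_{m+1}\big)\\&\ge(1-5\tau)\big(\kappa r_m^2+2q_m\theta r_m\big)\\&=\frac{1-5\tau}{(1-4\tau)^2}\,r_{m+1}^2\ \ge\ (1+\tau)r_{m+1}^2 .\end{aligned}$$

The last inequality amounts to $8\tau+16\tau^2\le2$. Thus $F_\sigma(p)\le0$.

*Step 4: $p$ is the unique nearest solution.* Let $\|x\|\le1$ and $x\ne p$. The function $\sum_jg_j$ is convex, and its gradient at $p$ is $\kappa(1-\eta)p$. Also $\gamma-\kappa\ge1$ and $1-\langle p,x\rangle\ge\frac12\|x-p\|^2$. Therefore

$$F_\omega(x)\ge\tfrac12\|x-p\|^2-\sum_{i<k}\big(\tilde g_i(p)-\tilde g_i(x)\big). \tag{5.4}$$

If all terms of the sum vanish, then $F_\omega(x)>0$. Otherwise, let $j$ be the first index with a non-zero term. Then $\|x-z_j\|>3r_{j+1}$, so $\|x-p\|>2r_{j+1}$. By (5.1), the sum in (5.4) is at most

$$\sum_{i=j}^{k-1}q_i\theta r_i\le\frac{25}{32}\sum_{i=j}^{k-1}r_{i+1}^2\le r_{j+1}^2 .$$

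Again $F_\omega(x)>0$. So $p$ is the only solution in $U[0,1]$, and $(H_3)$ holds.

*Step 5: each round discloses one letter.* Fix the random choices of the method, and draw $\omega$ uniformly. For $0\le i<k$, let $F^{(i)}$ be (5.3) with the summands $j\ge i$ deleted. This operator and its splitting into $f$ and $f_1$ depend only on $\omega|i$.

Simulate the method, answering round $i+1$ with the data of $F^{(i)}$. If the answers fit no admissible problem, let it choose $x_0$ from then on. Regard the output as a point of round $k+1$. In this simulation, the points of round $i+1$ depend only on $\omega_0,\ldots,\omega_{i-1}$. Consider the event

$$x[\omega|j]\le\eta a_j\quad\text{for all }0\le i\le j\le k\text{ and all points }x\text{ of round }i+1. \tag{5.5}$$

Fix $i\le j$, and condition on $\omega_0,\ldots,\omega_{j-1}$. A point $x$ of round $i+1$ is then determined. As $\|x\|<3$, at most $9/(\eta a_j)^2$ of the $N$ values of $\omega_j$ violate its inequality. Thus (5.5) fails with probability at most

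$$\frac{9(kM+1)(k+1)}{N\eta^2\min_ja_j^2}.$$

Choose $N$ so large that this is at most $\eta$.

On the event (5.5), the whole box of round $i+1$ satisfies $x[\omega|j]\le\eta a_j$ for each $j\ge i$. By (5.2), the simulated answers are then the true ones, so the simulated and true runs coincide. Their output satisfies

$$\|\hat x-p\|\ge a_k-\hat x[\omega|k]\ge(1-\eta)a_k=(1-\eta)q_ks_k .$$

Averaging shows that, for some fixed $\omega$, this holds with probability at least $1-\eta$ over the choices of the method.

Letting $\eta\to0$ gives the lower bound in (1.3). Theorem 4.5 gives the upper bound. ∎

## 6. Specializations and Applications

**Application 6.1 (differentiable problems).** Let $\theta=0$. Then $s_k=\kappa^{k/2}$ and $\tau_k=\sqrt\kappa$. So, for $\kappa\le1/400$ and every $k\ge1$,

$$(1-4\sqrt\kappa)\sqrt\kappa\ \le\ (E_k/d)^{1/k}\ \le\ (1+2\sqrt\kappa)\sqrt\kappa .$$

For comparison, consider minimizing a single smooth function whose curvature lies between $1-\kappa$ and $1+\kappa$. The sharp lower bound of Drori and Taylor [7] gives the asymptotic factor $1-\sqrt{(1-\kappa)/(1+\kappa)}\sim\kappa$ per evaluation. Under Robinson's condition alone, the factor for the nearest solution is the much larger $\sqrt\kappa$.

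By Theorems 4.4 and 5.1, the limit of Robinson's method [16] has worst-case error $(1+O(\sqrt{ld}))\sqrt l\,d^{3/2}$. Its first step is thus asymptotically optimal for one evaluation, and all later steps together do not improve the leading term.

The exponent $3/2$ occurs even for one fixed system. Take

$$t\pm(t^2-uw)\le0,\qquad x_0=(t,u,w)=(d,0,2\sqrt d).$$

All solutions have $t\le0$, so $p=(0,0,2\sqrt d)$. Both linearized constraints are active at the point $(0,-d^{3/2}/2,2\sqrt d)$. The optimality conditions of (1.2) hold there with the positive multipliers $3d/8+d^2/4$ and $5d/8+d^2/4$, so this point is $x_1$. For small $d$, Theorem 4.4 applies with $b=2$ and $l=4$. It gives $\|x_*-p\|=\frac12d^{3/2}+O(d^2)$.

**Application 6.2 (the non differentiable term).** Let $f$ be affine, so that $\kappa=0$, and let $\theta\le1/800$. Then

$$s_k=(2\theta)^{1-2^{-k}},\qquad\tau_k=(2\theta)^{2^{-k}}.$$

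As $\theta\to0$, the worst-case error of Algorithm I is asymptotic to $\sqrt{2\theta}\,d$ if $A=f'$. It is asymptotic to $2\sqrt\theta\,d$ if divided differences of $f_1$ are used.

Let $k_*$ be the largest $k$ with $\tau_k\le1/20$, so that $k_*=\log_2\log(1/\theta)+O(1)$. Since $\tau_{k_*}>1/400$ and $s_k=2\theta/\tau_k$, (1.3) gives

$$E_{k_*}\le1000\,\theta d,\qquad E_{k_*-i}\ge20^{2^i}\theta d\quad(0\le i<k_*).$$

Thus $\log_2\log(1/\theta)+O(1)$ rounds are necessary and sufficient to guarantee an error of order $\theta d$.

Further rounds cannot improve this order, because $E_k\ge\theta d/2$ for every $k$. To see this, consider in $\mathbb R\times\mathbb R^N$ the normalized inequality

$$1-t-\theta(u_i-\theta/4)_+\le0 .$$

Its solution set is a union of two half-spaces. Its nearest solution has $u_i=\theta(1+\theta^2/4)/(1+\theta^2)\ge3\theta/4$. Run the method on $1-t\le0$. If $N$ is large, there is an index $i$ with $u_i\le\theta/4$ at all chosen points and at the output. For this $i$ the two problems give the same answers, which proves the claim. We have not determined the best constant in this limiting error.

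**Application 6.3 (equations).** The square root in (4.1) is absent when $C=\{0\}$. In the normalized setting, suppose $e=\|y_n-p\|\le1$. The feasible set in Algorithm II is a translate of $\ker f'(y_n)$ and lies within distance $v(e)$ of $p$. The point $y_{n+1}$ is orthogonal to this kernel. For a unit vector $u$ in the kernel, Lemma 4.2 with $z=p-u$ gives $(1-\varepsilon)\langle p,u\rangle\le\theta+\kappa e$. Hence

$$\|y_{n+1}-p\|\le v(e)+\frac{\theta+\kappa e}{1-\varepsilon}\le3\theta+2\kappa e .$$

For differentiable equations, $k$ evaluations therefore give an error of at most $(2\kappa)^kd$. For equations with affine $f$, one evaluation gives at most $3\theta d$. For fixed $k$ and small parameters, Theorem 5.2 shows that no deterministic method using the same number of point evaluations achieves either order for inequalities, even in two variables.
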